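# Vanishing Regularization in Mean-State Constrained Optimal Control of Elliptic PDE with Rough Stationary Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the limit of a vanishing Tikhonov parameter $\alpha$ in a tracking problem with deterministic control and a mean-state constraint. The state solves a random Dirichlet problem on a convex polytope. The logarithm of the coefficient is a sum of independent, bounded, stationary layers, generated locally and scaled with a Hölder exponent $s\in(0,1)$. Realizations of the state need not belong to $H^2$. Nevertheless, we prove that the reduced Hessian is spectrally equivalent to $\alpha I+\Delta^{-2}$, uniformly in $\alpha$, if $s>1/4$ in dimensions two and three, or $s>1/2$ in dimension one. In this range the unregularized problem is well posed in a space of order $-2$, and regularized optimal controls lie in $H^2$. The truncation of the field and a preconditioned projection algorithm both converge uniformly in $\alpha$. The equivalence extends to lognormal Matérn fields above the same thresholds. Neither threshold can be lowered. Below $1/4$ a boundary layer gives counterexamples. In dimension one, for self-similar layers with $s<1/2$, the operator $\Delta^{-2}$ must be replaced by $(-\Delta)^{-3/2-s}$.

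**Keywords** Stochastic optimal control · Mean-state constraint · Rough stationary coefficient · Vanishing regularization · Spectral equivalence

## 1 Introduction

Optimal control of elliptic equations with random coefficients is a standard model for decisions under uncertainty. The control is usually deterministic, because it must be chosen before the coefficient is observed. The cost is an expected tracking error plus a Tikhonov term with weight $\alpha>0$. Stochastic Galerkin methods for such problems were studied in [12,16,18]. Shen, Ge and Liu [17] added a constraint on the mean of the state, and derived optimality conditions, error estimates and a projection algorithm.

Two of the experiments in [17] have no known exact solution. They are checked by lowering $\alpha$, in the expectation that the tracking error approaches zero. In one of them the coefficient is a truncated expansion of a stationary field with non-differentiable realizations. The analysis in [17], however, keeps both $\alpha$ and the truncation fixed, and it uses the $H^2$ regularity of each realization of the state. This raises a question. *What is the limit of the control problem as $\alpha\to0$ when the rough field is not truncated, and is truncation still harmless in that limit?*

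The answer depends on the reduced Hessian $\alpha I+E[S_a^2]$, where $S_a$ is the solution operator for the coefficient $a$. For uniformly Lipschitz coefficients, $H^2$ regularity shows that $E[S_a^2]$ is equivalent to $\Delta^{-2}$. For Hölder coefficients of exponent $s$, the pathwise theory reaches only $H^{1+t}$ with $t<s$, see [5]. The truncation estimates for control problems in [10] are for fixed $\alpha$. The sampling estimates in [14] assume $C^1$ coefficients and contain a factor $1/\alpha$. The dependence of preconditioners on $\alpha$ is studied in [15] for discretized optimality systems.

Averaging can improve on pathwise estimates. Delmotte and Deuschel [6] used stationarity to bound derivatives of averaged kernels. Bourgain [3] and Kim and Lemm [11] obtained higher derivatives for independent coefficients of small contrast on a lattice. These works concern large distances in the absence of a boundary. We know of no result that identifies $E[S_a^2]$ for a rough field on a bounded domain.

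In this work we consider exponentials of stationary multiscale fields, described in Assumption 2.1. We prove, without any smallness of the contrast, that
$$c\|\Delta^{-1}u\|_{L^2(D)}^2\le E\|S_au\|_{L^2(D)}^2\le C\|\Delta^{-1}u\|_{L^2(D)}^2 \tag{1.1}$$
if $s>1/4$ and $d=2,3$, or if $s>1/2$ and $d=1$. This identifies the limit problem and gives estimates that are uniform in $\alpha$. Under a mild nondegeneracy condition, the tracking error of a nonzero deterministic target does not tend to zero. We also show that both thresholds are optimal. The threshold $1/2$ comes from the variance of the state. The threshold $1/4$ comes from a boundary layer in its mean.

Several ideas in the proof are borrowed. Trading a derivative for a translation of the medium goes back to work such as [6]. Variance estimates by local resampling are standard in stochastic homogenization [8]. The cancellation of first-order terms in the mean underlies the weak error estimates of [4]. The finite range decomposition in Section 6.1 follows [1].

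The paper is arranged as follows. Section 2 states the problem and two deterministic lemmas. Section 3 treats the mean of the solution operator, and Section 4 proves (1.1). Section 5 contains the estimates for the control problem and the algorithm. Section 6 treats lognormal fields and the optimality of the thresholds.

## 2 Model control problem

### 2.1 Function spaces and notations

Let $D\subset\mathbb R^d$, $1\le d\le3$, be a bounded open convex polytope, and let $\rho(x)=\operatorname{dist}(x,\partial D)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(D)$. The inner product of $\mathcal Y=L^2(\Omega;L^2(D))$ is $[\cdot,\cdot]$.

By convexity, $L=-\Delta$ is an isomorphism from $W=H^2(D)\cap H_0^1(D)$ onto $L^2(D)$, see [9]. We set $\|u\|_{-r}=\|L^{-r/2}u\|$ and denote by $X_r$ the completion of $L^2(D)$ in this norm. In particular, $X_2$ is the dual of $W$.

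For a coefficient $b$ bounded above and below by positive constants, let $A_bv=-\nabla\cdot(b\nabla v)$. Let $S_b:H^{-1}(D)\to H_0^1(D)$ be the corresponding Dirichlet solution operator.

### 2.2 Optimal control problem with constrained mean state

For a random coefficient $a$, we write $\mathbb Su=S_au\in\mathcal Y$ and $\bar S=E[S_a]$. Given $y_d\in\mathcal Y$ and $0<\alpha\le1$, the problem is
$$\min_{u\in L^2(D)}\ \frac12\|\mathbb Su-y_d\|_{\mathcal Y}^2+\frac\alpha2\|u\|^2\qquad\text{subject to}\qquad[\mathbb Su,1]\ge0. \tag{2.1}$$
This is the problem of [17], without the requirement that the states lie in $H^2(D)$.

The constraint is one linear inequality, and $[\mathbb S1,1]>0$. Hence the unique solution $u_\alpha$, with state $y_\alpha=\mathbb Su_\alpha$, has a multiplier $\lambda_\alpha\le0$ such that
$$\alpha(u_\alpha,v)+[y_\alpha-y_d+\lambda_\alpha,\mathbb Sv]=0\quad\forall v\in L^2(D),\qquad\lambda_\alpha[y_\alpha,1]=0. \tag{2.2}$$
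Comparing with $u=0$, and then taking $v=1$, we find
$$\sqrt\alpha\|u_\alpha\|+\|y_\alpha\|_{\mathcal Y}+|\lambda_\alpha|\le C\|y_d\|_{\mathcal Y}. \tag{2.3}$$

### 2.3 Multiscale representation of the random field

Let $0<s<1$ and $\ell_j=2^{-j}$.

**Assumption 2.1** *We have $a=\exp(\sum_{j\ge0}g_j)$, where the $g_j$ are centered stationary fields on $\mathbb R^d$ with Lipschitz realizations. There are constants $M,R$ such that:*

*(i) $|g_j|+\ell_j|\nabla g_j|\le M\ell_j^s$.*

*(ii) There are independent random elements $\xi_{j,Q}$, indexed by $j\ge0$ and by the dyadic cubes $Q$ of side $\ell_j$, such that $g_j(x)$ is a measurable function of $x$ and of those $\xi_{j,Q}$ with $\operatorname{dist}(x,Q)\le R\ell_j$.*

In particular the layers $g_j$ are independent, and $a$ is uniformly elliptic. We call the layers *self-similar* if $g_j(x)=\ell_j^s\gamma_j(x/\ell_j)$, where the $\gamma_j$ are independent copies of a nonzero field $\gamma$. For example, $\gamma$ may be the centered version of $\min\{1,\operatorname{dist}(x,\mathcal P)\}$ for a Poisson process $\mathcal P$, or a mollification of this field.

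The truncated coefficient is $a_J=\exp(\sum_{j\le J}g_j)$, with $a_{-1}=1$. Its operators are denoted by $\mathbb S_J$ and $\bar S_J$. Our main results use the condition
$$s>\tfrac14\quad\text{if }d=2,3,\qquad\qquad s>\tfrac12\quad\text{if }d=1. \tag{2.4}$$

A deterministic coefficient $b$ is called *admissible* if $\log b$ is a sum of functions satisfying (i). Then $\log b$ is bounded in $C^s(\bar D)$ in terms of $M$ and $s$.

Up to the end of Section 4, the constants $C$ in upper bounds depend only on $D,s,M,R$ and the exponents involved. Other constants may depend on the law of $a$. No constant depends on $\alpha$, $J$ or $y_d$ unless this is indicated.

**Lemma 2.1** *Let $0<b_{\min}\le b\le b_{\max}$, and let $\psi$ be Lipschitz on $D$. Then $S_{e^\psi b}=T_{b,\psi}S_b$ on $H^{-1}(D)$, where*
$$T_{b,\psi}y=e^{-\psi}y-S_{e^\psi b}\nabla\cdot(by\nabla\psi). \tag{2.5}$$
*Moreover, with the Poincaré constant $C_D$,*
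$$\|T_{b,\psi}y\|\le e^{\|\psi\|_\infty}\Big(1+C_D\frac{b_{\max}}{b_{\min}}\|\nabla\psi\|_\infty\Big)\|y\|. \tag{2.6}$$

*Proof* For $y=S_bu$ we have $e^\psi b\nabla(e^{-\psi}y)=b\nabla y-by\nabla\psi$. Therefore $A_{e^\psi b}(e^{-\psi}y)=u+\nabla\cdot(by\nabla\psi)$, which gives (2.5). The energy estimate gives (2.6). □

**Lemma 2.2** *Let $Z=L^q(D)$ with $2\le q<\infty$, where $q\le6$ if $d=3$. Alternatively, let $Z=L^2(D,\rho^{-\beta}dx)$ with $0<\beta<1$. For admissible $b$,*
$$\|\nabla S_b(f+\nabla\cdot F)\|_Z\le C(\|f\|+\|F\|_Z). \tag{2.7}$$

*Proof* We begin with $b=1$. In both cases $H^1(D)\subset Z\subset L^2(D)$, so the term with $f$ is covered by $H^2$ regularity. On a bounded convex domain, the operator $\mathcal K=\nabla S_1\nabla\cdot{}$ is bounded on $L^q$ for $1<q<\infty$, see [7].

For the weighted space, note that $\rho$ is concave and $|\nabla\rho|=1$. Thus $-\Delta\rho^\beta\ge\beta(1-\beta)\rho^{\beta-2}$ in distributions. For $v\in C_c^\infty(D)$ it follows that
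$$\int_D\nabla v\cdot\nabla(\rho^\beta v)\ge\int_D\rho^\beta|\nabla v|^2+\frac{\beta(1-\beta)}2\int_D\rho^{\beta-2}v^2 .$$
By Hardy's inequality this extends to $v\in H_0^1(D)$. If $v=S_1\nabla\cdot F$, the left side is at most
$$\|\rho^{\beta/2}F\|\big(\|\rho^{\beta/2}\nabla v\|+\|\rho^{\beta/2-1}v\|\big).$$
Hence $\mathcal K$ is bounded for the weight $\rho^\beta$. Being symmetric, it is also bounded for the weight $\rho^{-\beta}$.

For general $b$, mollification gives a Lipschitz $\tilde b$ such that $\|b/\tilde b-1\|_\infty$ is a small fixed number. Let $v=S_b(f+\nabla\cdot F)$. Testing with $\varphi/\tilde b$, we obtain
$$-\Delta v=\nabla\cdot\big((b/\tilde b-1)\nabla v+F/\tilde b\big)+h,\qquad h=f/\tilde b-(b\nabla v+F)\cdot\nabla(1/\tilde b).$$
The energy estimate gives $\|h\|\le C(\|f\|+\|F\|)$. The resulting equation for $\nabla v$ is solved by a Neumann series that converges both in $L^2$ and in $Z$. This proves (2.7). □

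## 3 Regularity of the mean solution operator

If $b$ is Lipschitz and $f\in L^2(D)$, then $y=S_bf$ satisfies
$$-\Delta y=f/b+\nabla\log b\cdot\nabla y, \tag{3.1}$$
so that $y\in W$. The resulting bound grows with $\|\nabla\log b\|_\infty$. We show that, in the mean, this loss is confined to the boundary.

For $v\in H^1(D)$, let $\mathcal H_bv=v-S_bA_bv$. This is the $b$-harmonic extension of the trace of $v$.

**Lemma 3.1** *Let $b$ be a stationary field on $\mathbb R^d$ such that $\log b$ and $\nabla\log b$ are bounded by a deterministic constant. For $f\in L^2(D)$ and every unit vector $e$,*
$$\partial_eE[S_bf]=E[S_b\partial_ef]+E[\mathcal H_b\partial_eS_bf]. \tag{3.2}$$

*Proof* Let $y=S_bf$. Differentiation gives $A_b\partial_ey=\partial_ef+\nabla\cdot(\partial_eb\,\nabla y)$ in $H^{-1}(D)$. Hence
$$\partial_ey=S_b\partial_ef+S_b\nabla\cdot(\partial_eb\,\nabla y)+\mathcal H_b\partial_ey .$$
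Put $b_h=b(\cdot+he)$. The difference quotients
$$h^{-1}(S_{b_h}f-S_bf)=S_{b_h}\nabla\cdot\big(h^{-1}(b_h-b)\nabla y\big)$$
are uniformly bounded in $H_0^1(D)$, and they converge there to the middle term above. By stationarity they have mean zero. So the middle term has mean zero. □

We next add one layer at a time.

**Lemma 3.2** *Let Assumption 2.1 hold. Fix $J\ge0$ and $f\in L^2(D)$. Put $\ell=\ell_J$, $b(t)=a_{J-1}e^{tg_J}$ and $\bar y(t)=E[S_{b(t)}f]$ for $0\le t\le1$. Then $\partial_t\bar y(0)=0$, and for every $\eta>0$,*
$$\|\partial_t^m\bar y(t)\|_{H^2}\le C\ell^{ms-1/2-\eta}\|f\|,\qquad m=1,2,3. \tag{3.3}$$
*If $d=1$, the exponent can be replaced by $ms$.*

*Proof* Let $y(t)=S_{b(t)}f$ and $y_m=\partial_t^my$. Then
$$A_by_m=\sum_{i<m}\binom mi\nabla\cdot(bg_J^{m-i}\nabla y_i),\qquad m\ge1. \tag{3.4}$$
Since $g_J$ is centered and independent of $a_{J-1}$, we get $E[y_1(0)]=0$.

We may assume that $\eta<1/2$. Take $\beta=1-2\eta$ in Lemma 2.2. By (3.4) and induction, $\|\nabla y_m\|_Z\le C\ell^{ms}\|f\|$ for $0\le m\le3$. On the strip $D_\ell=\{x\in D:\rho(x)<2\ell\}$ this yields
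$$\ell^{-1}\|y_m\|_{L^2(D_\ell)}+\|\nabla y_m\|_{L^2(D_\ell)}\le C\ell^{ms+1/2-\eta}\|f\|. \tag{3.5}$$
The first term is bounded by integrating along the normal segments to the nearest face.

Differentiating (3.1) in $t$ gives
$$-\Delta y_m=(-g_J)^mf/b+\nabla\log b\cdot\nabla y_m+m\nabla g_J\cdot\nabla y_{m-1}. \tag{3.6}$$
Here $|\nabla\log b|+|\nabla g_J|\le C\ell^{s-1}$. Choose a smooth $\chi$ that equals $1$ near $\partial D$, vanishes in $D\setminus D_\ell$, and satisfies $|\nabla^i\chi|\le C\ell^{-i}$ for $i\le2$. By (3.5) and (3.6),
$$\|\chi y_m\|_{H^2}\le C\|\Delta(\chi y_m)\|\le C\ell^{ms-1/2-\eta}\|f\|. \tag{3.7}$$

Since $\mathcal H_b$ depends only on traces,
$$\Phi(t):=\mathcal H_{b(t)}\partial_ey(t)=\mathcal H_{b(t)}\partial_e(\chi y(t)).$$
The $i$th derivatives in $t$ of $S_{b(t)}:H^{-1}\to H_0^1$ and of $\mathcal H_{b(t)}:H^1\to H^1$ have norms at most $C\ell^{is}$. Leibniz's rule and (3.7) therefore give
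$$\|\partial_t^m\Phi\|_{H^1}\le C\ell^{ms-1/2-\eta}\|f\|.$$
Each $b(t)$ is stationary. Applying (3.2) to $b(t)$ and differentiating in $t$, we obtain (3.3).

If $D$ is an interval, say $(0,1)$, there are explicit formulas. With $F(x)=\int_0^xf$,
$$\partial_xy=\frac1b\Big(\frac{\int_0^1F/b}{\int_0^11/b}-F\Big),\qquad\mathcal H_bv(x)=v(0)+(v(1)-v(0))\frac{\int_0^x1/b}{\int_0^11/b}.$$
They show that $\|\partial_t^m\Phi\|_{H^1}\le C\ell^{ms}\|f\|$, and we conclude as before. □

**Theorem 1** *Let Assumption 2.1 hold, and let $s>1/4$ or $d=1$. Then $\bar S$ is an isomorphism from $L^2(D)$ onto $W$, and*
$$c\|u\|_{-2}\le\|\bar Su\|\le C\|u\|_{-2}. \tag{3.8}$$
*For $0<\kappa<2s-1/2$, and for $0<\kappa\le2s$ if $d=1$,*
$$\|(\bar S-\bar S_J)u\|\le C\ell_J^\kappa\|u\|_{-2}. \tag{3.9}$$

*Proof* Lemma 3.2 and Taylor's formula give $\|(\bar S_J-\bar S_{J-1})f\|_{H^2}\le C\ell_J^\kappa\|f\|$. Thus $\bar S_J\to\bar S$ in the operator norm from $L^2(D)$ to $W$, with error at most $C\ell_J^\kappa$. The operators are symmetric, so (3.9) follows by duality.

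By (3.1),
$$L\bar S_Jf=E[a_J^{-1}]f+E[\nabla\log a_J\cdot\nabla S_{a_J}f].$$
The factor $E[a_J^{-1}]$ is constant by stationarity. The last term is bounded in $L^2(D)$ by $C_J\|f\|_{H^{-1}}$, so it defines a compact operator on $L^2(D)$. Passing to the limit, $\mathcal B=L\bar S$ is a compact perturbation of $E[a^{-1}]I$.

Since $(\bar Sf,f)>0$ for $f\ne0$, the operator $\mathcal B$ is injective. It is therefore invertible. Finally, $\bar S=L^{-1}\mathcal B=\mathcal B^*L^{-1}$ gives (3.8). □

## 4 Spectral equivalence for the Hessian

It remains to control the fluctuations of the state by its own $L^2$ norm. Formula (2.5) makes this possible, because it contains no derivative of $y$.

**Lemma 4.1** *Let $0<\kappa<s+\min\{1,d/2\}-1$ and $0<\ell\le1$. Let $b,\tilde b,e^\psi b,e^\psi\tilde b$ be admissible. Suppose that $|\psi|+\ell|\nabla\psi|\le C\ell^s$, and that $\psi$ vanishes in $D$ outside a set $B\subset D$ with $|B|\le C\ell^d$. Then*
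$$\|T_{b,\psi}y-y\|\le C\ell^\kappa\|y\|_{L^2(B)},\qquad\|(T_{b,\psi}-T_{\tilde b,\psi})y\|\le C\ell^\kappa\|b-\tilde b\|_\infty\|y\|_{L^2(B)}. \tag{4.1}$$

*Proof* Choose an exponent $q$ allowed in Lemma 2.2 with $d(1/2-1/q)\ge\kappa+1-s$. If $F$ vanishes outside $B$, then
$$|(S_b\nabla\cdot F,f)|\le\|F\|\,|B|^{1/2-1/q}\|\nabla S_bf\|_{L^q}\le C\ell^{\kappa+1-s}\|F\|\,\|f\|.$$
The same bound holds for $S_b-S_{\tilde b}$ with the extra factor $\|b-\tilde b\|_\infty$. This follows from (2.7) and the identity
$$(S_b-S_{\tilde b})f=S_b\nabla\cdot\big((b-\tilde b)\nabla S_{\tilde b}f\big).$$
Apply these bounds to the coefficients $e^\psi b$ and $e^\psi\tilde b$ in (2.5). Since $|\nabla\psi|\le C\ell^{s-1}$ and $|e^{-\psi}-1|\le C\ell^s$, we obtain (4.1). □

We use the Efron–Stein inequality [2] in the following form. Let $V$ be a square integrable function of countably many independent variables, with values in a separable Hilbert space. Let $V^{(i)}$ be obtained by resampling the $i$th variable. Then
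$$E\|V-EV\|^2\le\tfrac12\sum_iE\|V^{(i)}-V\|^2 .$$

Set $\kappa_*=\min\{s,\,2s-1/2\}$ if $d=2,3$, and $\kappa_*=s-1/2$ if $d=1$. Condition (2.4) says that $\kappa_*>0$.

**Theorem 2** *Let Assumption 2.1 and (2.4) hold. For $1\le p<\infty$, $0<\kappa<\kappa_*$ and all $u\in L^2(D)$,*
$$c\|u\|_{-2}\le\big(E\|S_au\|^p\big)^{1/p}\le C_p\|u\|_{-2}, \tag{4.2}$$
$$\|\mathbb Su-\mathbb S_Ju\|_{\mathcal Y}\le C\ell_J^\kappa\|u\|_{-2}. \tag{4.3}$$

*Proof* The lower bound follows from Jensen's inequality and (3.8). For the other estimates, suppose first that $g_j=0$ for $j\le j_0$, where $j_0$ will be chosen large.

Let $y=S_au$. Resampling $\xi_{j,Q}$ replaces $a$ by $e^\psi a$ and $y$ by $y^{j,Q}=T_{a,\psi}y$. Here $\psi$ is as in Lemma 4.1, with $\ell=\ell_j$ and with $B$ the part of $D$ within distance $R\ell_j$ of $Q$. For fixed $j$ these sets have bounded overlap. Hence
$$\sum_Q\|y^{j,Q}-y\|^2\le C\ell_j^{2\kappa}\|y\|^2. \tag{4.4}$$
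In particular $\|y^{j,Q}\|\le C\|y\|$. The Efron–Stein inequality, applied to $y$ and to $\|y\|^p$, now gives
$$E\|y-Ey\|^2\le C\ell_{j_0}^{2\kappa}E\|y\|^2,\qquad\operatorname{Var}\|y\|^p\le C_p\ell_{j_0}^{2\kappa}E\|y\|^{2p}.$$
All these moments are finite because $u\in L^2(D)$. Given $n$, we can therefore choose $j_0$ so that
$$E\|y\|^2\le2\|\bar Su\|^2,\qquad E\|y\|^{2p}\le2(E\|y\|^p)^2\quad\text{for }p=2,4,\dots,2^n.$$
Together with (3.8), this proves the upper bound in (4.2) for such fields. The bound also applies to $a_J$, uniformly in $J$.

Next let $y_J=S_{a_J}u$ and $\delta=y-y_J$. For $j>J$, resampling changes $\delta$ by $y^{j,Q}-y$. For $j\le J$, it replaces $\delta$ by
$$T_{a,\psi}\delta+(T_{a,\psi}-T_{a_J,\psi})y_J. \tag{4.5}$$
Since $\|a-a_J\|_\infty\le C\ell_J^s$, the estimates (4.1) and (4.4) imply
$$E\|\delta-E\delta\|^2\le C\ell_{j_0}^{2\kappa}E\|\delta\|^2+C\ell_J^{2s}E\|y_J\|^2+C\ell_J^{2\kappa}E\|y\|^2.$$
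We absorb the first term for large $j_0$, and we bound $E\delta$ by (3.9). This gives (4.3).

Finally, fix $j_0$ and restore the layers $j\le j_0$. This multiplies the coefficient by $e^\psi$, where $\psi=\sum_{j\le j_0}g_j$ has a deterministic Lipschitz bound. Lemma 2.1 preserves the upper bound in (4.2). For $J\ge j_0$, formula (4.5) and Lemma 4.1 with $\ell=1$ preserve (4.3). For $J<j_0$, estimate (4.3) follows from the upper bounds for $a$ and $a_J$. □

## 5 Estimates uniform in the regularization parameter

Throughout this section, Assumption 2.1 and (2.4) hold. By Theorem 2, $\mathbb S$ extends to an isomorphism from $X_2$ onto a closed subspace of $\mathcal Y$. For $\alpha=0$ we pose (2.1) in $X_2$.

### 5.1 A priori estimates

A second subscript $J$ denotes the solution of (2.1) with $a_J$ in place of $a$.

**Theorem 3** *The following statements hold.*

*(a) For $\alpha=0$, problem (2.1) has a unique solution $u_0\in X_2$. As $\alpha\to0$, we have $u_\alpha\to u_0$ in $X_2$ and $y_\alpha\to y_0$ in $\mathcal Y$.*

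*(b) For $0<\alpha\le1$, we have $u_\alpha\in W$ and $\alpha\|u_\alpha\|_{H^2}\le C\|y_d\|_{\mathcal Y}$.*

*(c) Let $0<\kappa<\kappa_*$. There is $J_1$ such that, for all $J\ge J_1$ and all $0\le\alpha\le1$,*
$$\|y_\alpha-y_{\alpha,J}\|_{\mathcal Y}+\|u_\alpha-u_{\alpha,J}\|_{-2}+|\lambda_\alpha-\lambda_{\alpha,J}|\le C2^{-\kappa J}\|y_d\|_{\mathcal Y}. \tag{5.1}$$

*Proof* (a) The feasible states form a closed convex subset of $\mathcal Y$, and $y_0$ is the projection of $y_d$ onto it. Hence
$$\|y_\alpha-y_0\|_{\mathcal Y}^2\le\|y_\alpha-y_d\|_{\mathcal Y}^2-\|y_0-y_d\|_{\mathcal Y}^2 .$$
Feasible controls in $L^2(D)$ are dense among those in $X_2$: one approximates and then adds a small positive constant. By the optimality of $u_\alpha$, the right side therefore tends to zero. Convergence of the controls follows from (4.2).

(b) The adjoint $\mathbb S^*$ maps $\mathcal Y$ boundedly into $W$. By (2.2), $\alpha u_\alpha=-\mathbb S^*(y_\alpha-y_d+\lambda_\alpha)$. Now use (2.3).

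(c) By (4.3), the operators $\mathbb S_J$ are uniformly bounded below on $X_2$ for large $J$. The relations (2.2) and (2.3) hold for both problems, including the case $\alpha=0$. In particular $\|u_{\alpha,J}\|_{-2}\le C\|y_d\|_{\mathcal Y}$.

Put $e=u_\alpha-u_{\alpha,J}$ and $\sigma=\lambda_\alpha-\lambda_{\alpha,J}$. Let $\varepsilon=\ell_J^\kappa\|y_d\|_{\mathcal Y}$ and $N^2=\alpha\|e\|^2+\|\mathbb Se\|_{\mathcal Y}^2$, where terms containing $\alpha$ are omitted if $\alpha=0$. Subtracting the optimality systems gives
$$\big|\alpha(e,v)+[\mathbb Se,\mathbb Sv]+\sigma[1,\mathbb Sv]\big|\le C\varepsilon\|v\|_{-2}.$$
The choice $v=1$ yields $|\sigma|\le C(N+\varepsilon)$. By complementarity, $\sigma[1,y_\alpha-y_{\alpha,J}]\ge0$. Also,
$$\|\mathbb Se-(y_\alpha-y_{\alpha,J})\|_{\mathcal Y}\le C\varepsilon .$$
The choice $v=e$ therefore yields $N^2\le C\varepsilon(N+\varepsilon)$. Thus $N\le C\varepsilon$, and (5.1) follows. □

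The next result shows that the limit removes a definite fraction of the tracking error, but in general not all of it.

**Theorem 4** *Let $y_d\in L^2(D)$ be deterministic.*

*(a) If $\int_Dy_d\ge0$, then $\|y_0-y_d\|_{\mathcal Y}\le(1-c)\|y_d\|$ for some $c>0$.*

*(b) Suppose that, for some $j$ and an independent copy $g_j'$ of $g_j$, the event $\{g_j'>g_j\text{ on }\bar D\}$ has positive probability. Then $\|\mathbb Su-y_d\|_{\mathcal Y}\ge c\|y_d\|$ for all $u\in X_2$, with some $c>0$.*

*Proof* (a) By Theorem 1, for $t>0$ there is $u\in X_2$ with $\bar Su=ty_d$. This control is feasible. By (3.8) and (4.2),
$$\|\mathbb Su-y_d\|_{\mathcal Y}^2\le(1-2t+Ct^2)\|y_d\|^2 .$$
Take $t$ small.

(b) By density we may assume that $u\in L^2(D)$. Put $r=e^{g_j'-g_j}$, $y=S_au$ and $y'=S_{ra}u$. For some $\eta>0$, the event $\mathcal E=\{r\ge1+\eta\text{ on }\bar D\}$ has positive probability.

We have $A_{(r-1)a}y'=A_a(y-y')$. On $\mathcal E$, Lemma 2.1 with $\psi=\log(r-1)$ therefore gives $\|y'\|\le C\|y-y'\|$. The same lemma shows that both $\|y\|$ and $\|y'\|$ are comparable to $\|S_{ae^{-g_j}}u\|$, which is independent of $\mathcal E$. Since $y$ and $y'$ have the same law,
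$$\|y\|_{\mathcal Y}\le C\|y-y'\|_{\mathcal Y}\le2C\|y-y_d\|_{\mathcal Y}.$$
The triangle inequality completes the proof. □

The hypothesis in (b) holds for the Poisson example of Section 2.3. Indeed, $\mathcal P$ may be either empty or very dense near $D$.

### 5.2 A projection algorithm

The algorithm of [17] takes gradient steps in the metric of $L^2(D)$, where the smallest spectral value of the Hessian is $\alpha$. We use instead the metric of the constant coefficient operator $P_\alpha=\alpha I+L^{-2}$. By (4.2), there are $c_1,c_2>0$, independent of $\alpha$, such that
$$c_1P_\alpha\le\alpha I+\mathbb S^*\mathbb S\le c_2P_\alpha. \tag{5.2}$$
Put $w=\bar S1$ and $\theta=2/(c_1+c_2)$. Starting from any $u^0\in L^2(D)$, define
$$u^{n+\frac12}=u^n-\theta P_\alpha^{-1}\big(\alpha u^n+\mathbb S^*(\mathbb Su^n-y_d)\big),$$
$$u^{n+1}=u^{n+\frac12}-\frac{\min\{(u^{n+\frac12},w),0\}}{(P_\alpha^{-1}w,w)}P_\alpha^{-1}w.$$

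**Theorem 5** *Let $\alpha>0$ and $\|v\|_{P_\alpha}^2=(P_\alpha v,v)$. Then*
$$\|u^n-u_\alpha\|_{P_\alpha}\le\Big(\frac{c_2-c_1}{c_2+c_1}\Big)^n\|u^0-u_\alpha\|_{P_\alpha}.$$

*Proof* By (5.2), the first step is a contraction with the stated factor. The second step is the $P_\alpha$-orthogonal projection onto the feasible half-space $\{u:(u,w)\ge0\}$, so it is nonexpansive. By (2.2), $u_\alpha$ is a fixed point of their composition. □

## 6 Examples

### 6.1 Lognormal Matérn fields

Gaussian fields are unbounded, but they differ from fields in our class only by a Lipschitz term.

**Theorem 6** *Let $a=e^g$, where $g$ is a centered stationary Gaussian field with spectral density proportional to $(k_0^2+|k|^2)^{-\nu-d/2}$, $k_0>0$. Suppose that $\nu>1/4$ if $d=2,3$, and $\nu>1/2$ if $d=1$. Then (1.1) holds, and so do Theorem 3(a), (b) and Theorem 5.*

This includes the isotropic exponential covariance, $\nu=1/2$, in dimensions two and three.

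*Proof* Let $\varphi\ne0$ be real and even, with $\hat\varphi\in C_c^\infty(-1,1)$. Define $h_t$ by $\hat h_t(k)=\varphi\big(t(k_0^2+|k|^2)^{1/2}\big)$. Finite propagation speed for the Klein–Gordon equation shows that $h_t$ is supported in $\{|x|\le t\}$. Plancherel's theorem gives $\|\nabla^ih_t\|_{L^2}^2\le C_it^{-d-2i}$. Comparing spectral densities, we may represent $g$ through a white noise $B$ as
$$g(x)=c\int_0^\infty\!\!\int_{\mathbb R^d}t^{\nu+(d-1)/2}h_t(x-x')\,B(dx',dt).$$
Let $\tilde g_j$ be the contribution of $\ell_{j+1}<t<\ell_j$, and let $g_*$ be that of $t>1$. The field $g_*$ is smooth. The fields $\tilde g_j$ satisfy (ii), with $\xi_{j,Q}$ the restriction of $B$ to $Q\times(\ell_{j+1},\ell_j)$.

Let $N_j$ be the supremum of $|\tilde g_j|+\ell_j|\nabla\tilde g_j|$ over the points within distance $2$ of $D$. All derivatives of $\ell_j^{-\nu}\tilde g_j(\ell_j\,\cdot)$ have variances bounded uniformly in $j$. Sobolev embedding, Gaussian concentration and a union bound over cubes give
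$$\Pr(N_j>t\ell_j^\nu)\le C\ell_j^{-d}e^{-ct^2}. \tag{6.1}$$

Choose $s<\min\{\nu,1\}$ satisfying (2.4). Let $\pi_j$ be the projection of $\mathbb R$ onto $[-\ell_j^s,\ell_j^s]$, and set
$$g_j^\circ(x)=\inf_{x'}\big\{\pi_j(\tilde g_j(x'))+\ell_j^{s-1}|x-x'|\big\},\qquad g_j=g_j^\circ-Eg_j^\circ .$$
The infimum can be restricted to $|x-x'|\le2\ell_j$. Thus $b=\exp(\sum_jg_j)$ satisfies Assumption 2.1. Moreover, $g_j^\circ=\tilde g_j$ on $D$ whenever $N_j\le\ell_j^s$.

It follows that $a=e^\psi b$ on $D$, where
$$\|\psi\|_\infty\le\|g\|_\infty+C,\qquad\|\nabla\psi\|_\infty\le\|\nabla g_*\|_\infty+2\sum_j\ell_j^{-1}N_j\mathbf 1_{\{N_j>\ell_j^s\}}.$$
By Fernique's theorem and (6.1), both $e^{\|\psi\|_\infty}$ and $\|\nabla\psi\|_\infty$ have all moments. Applying Lemma 2.1 in both directions, we obtain a random variable $\Theta$, independent of the choice of $u$ and with all moments finite, such that
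$$\Theta^{-1}\|S_bu\|\le\|S_au\|\le\Theta\|S_bu\|.$$
The Cauchy–Schwarz inequality and (4.2) for $b$, with $p=1$ and $p=4$, now give (1.1). The proofs of Theorem 3(a), (b) and Theorem 5 use only this equivalence. □

### 6.2 A boundary layer below the exponent 1/4

**Theorem 7** *Let $d\in\{2,3\}$ and $0<s<1/4$. On every bounded convex polytope there is a field satisfying Assumption 2.1 for which $\sup_{u\ne0}\|\mathbb Su\|_{\mathcal Y}/\|u\|_{-2}=\infty$.*

*Proof* Let $\gamma$ be the mollified Poisson example. Its covariance $K$ is smooth, nonzero and compactly supported. We first consider one layer, $g(x)=\ell^s\gamma(x/\ell)$, with $\ell=\ell_J\to0$.

Let $v$ be the product of the affine functions defining the faces of $D$, and let $f=Lv$. Choose coordinates such that one face lies in $\{x_d=0\}$ and $D\subset\{x_d>0\}$. Then $\partial_dv\ne0$ in the interior of this face.

Let $G$ be the Green function of $L$. In the notation of Lemma 3.2, equation (3.6) with $m=1,2$ gives
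$$\tfrac12L\partial_t^2\bar y(0)(x)=\tfrac12E[g^2]f(x)+\int_D\nabla_xG(x,x')\cdot E\big[\nabla g(x)\big(\nabla g\cdot\nabla v-gf\big)(x')\big]\,dx'.$$
Only points with $|x-x'|\le C\ell$ contribute. Near an interior point of the face, reflection shows that $G$ differs from the half-space Green function $G_+$ by a smooth function. We also have $|\nabla_xG_+|\le C|x-x'|^{1-d}$. For $x=(\bar x,\ell z)$ with $0<z<1$, rescaling therefore gives
$$\tfrac12L\partial_t^2\bar y(0)(x)=\ell^{2s-1}\partial_dv(\bar x,0)\,\omega(z)+O(\ell^{2s}), \tag{6.2}$$
uniformly for $\bar x$ in a small patch of the face. Here
$$\omega(z)=-\int_{x_d'>0}\nabla\partial_dK(ze_d-x')\cdot\nabla_xG_+(ze_d,x')\,dx' .$$

The function $\omega$ is continuous on $[0,1]$. At $z=0$, the vector $\nabla_xG_+$ is $e_d$ times the Poisson kernel, whose tangential Fourier transform at height $t$ is $e^{-|\bar k|t}$. Write $K(x)=\int e^{ik\cdot x}\hat K(k)\,dk$, where $\hat K\ge0$ and $k=(\bar k,k_d)$. Integrating in $t$, we find
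$$\omega(0)=\operatorname{Re}\int\frac{k_d^2\,\hat K(k)}{|\bar k|-ik_d}\,dk=\int\frac{k_d^2\,|\bar k|}{|k|^2}\hat K(k)\,dk>0.$$
This is where $d\ge2$ is used.

Consequently the function in (6.2) has norm at least $c\ell^{2s-1/2}$ in $L^2(D)$. Taylor's formula and (3.3), with $m=3$ and $\eta<s$, yield
$$\|L\,E[S_{e^g}f]\|\ge c\ell^{2s-1/2}-C\ell^{3s-1/2-\eta}-\|f\|\longrightarrow\infty .$$
By duality,
$$\sup_{\|u\|_{-2}=1}E\|S_{e^g}u\|\longrightarrow\infty\qquad\text{as }\ell\to0. \tag{6.3}$$

We now use independent copies of this layer at levels $j_1<j_2<\cdots$, and set all other layers to zero. Suppose that $j_1,\dots,j_{n-1}$ have been chosen. By Lemma 2.1,
$$\|S_{a_{j_n}}u\|\ge c_n\|S_{\exp g_{j_n}}u\|,$$
where $c_n>0$ does not depend on $j_n$. By (6.3), every sufficiently large $j_n$ admits $u_n\in L^2(D)$ with $\|u_n\|_{-2}=1$ and $E\|S_{a_{j_n}}u_n\|\ge n+1$. We require $j_{n+1}$ to be so large that also
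$$\|S_au_n-S_{a_{j_n}}u_n\|\le C\ell_{j_{n+1}}^s\|u_n\|\le1 .$$
Then $\|\mathbb Su_n\|_{\mathcal Y}\ge n$ for all $n$. □

### 6.3 Regularization by noise in one dimension

**Theorem 8** *Let $D=(0,1)$ and $0<s<1/2$. Let Assumption 2.1 hold with self-similar layers. Then*
$$c\|u\|_{-3/2-s}\le\|\mathbb Su\|_{\mathcal Y}\le C\|u\|_{-3/2-s}. \tag{6.4}$$

*Proof* We first estimate the spectral density $\mathfrak s$ of $1/a$. Let $c_j$ be the covariance of $e^{-g_j}/E[e^{-g_j}]$. By independence, the covariance of $1/a$ is a positive multiple of
$$\prod_j(1+c_j)-1=\sum_jc_j\prod_{i<j}(1+c_i).$$
The $j$th term is supported in $|x|\le C\ell_j$, and its derivatives of order $m\le2$ are bounded by $C\ell_j^{2s-m}$. Its Fourier transform is therefore at most $C\ell_j^{1+2s}\min\{1,(\ell_jk)^{-2}\}$. Summation gives $\mathfrak s(k)\le C(1+|k|)^{-1-2s}$.

Products of positive definite functions are positive definite, so $\mathfrak s\ge c\,\hat c_j$ for every $j$. The functions $\ell_j^{-2s}c_j(\ell_j\,\cdot)$ have a common compact support, and they converge uniformly to the covariance $K$ of $\gamma$. The transform $\hat K$ is entire, nonnegative on $\mathbb R$ and nonzero. It is thus positive on some interval $[k_1,2k_1]$ with $k_1>0$. Choosing $j$ with $\ell_j|k|$ in that interval, we get $\mathfrak s(k)\ge c|k|^{-1-2s}$ for large $|k|$.

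Write $|\cdot|_r$ for the norm of $H^r(\mathbb R)$, with functions on $D$ extended by zero. For $h\in L^2(D)$ put $\Lambda(h)=\int_Dh/a$. The bounds on $\mathfrak s$ imply
$$c|h|_{-1/2-s}-C|h|_{-1}\le\|\Lambda(h)\|_{L^2(\Omega)}\le C|h|_{-1/2-s}. \tag{6.5}$$

Let $z=L^{-1}u$ and $y=S_au$. For $0<r<1/2$, the norms $\|L^{r/2}z\|$ and $|z|_r$ are equivalent, and indicators of intervals are uniformly bounded multipliers of $H^r(\mathbb R)$, see [13]. In particular, $\|u\|_{-3/2-s}$ is equivalent to $|z|_{1/2-s}$. The state satisfies
$$y'=\frac1a\Big(z'-\frac{\Lambda(z')}{\Lambda(1)}\Big),\qquad|y(x)|\le|\Lambda(z'\mathbf 1_{(0,x)})|+|\Lambda(z')|. \tag{6.6}$$
Since $z'\mathbf 1_{(0,x)}=(z\mathbf 1_{(0,x)})'+z(x)\delta_x$ and $z(1)=0$, estimate (6.5) gives
$$E|y(x)|^2\le C\big(|z|_{1/2-s}^2+|z(x)|^2\big).$$
Integration in $x$ proves the upper bound in (6.4).

For the lower bound, let $\phi(x)=e^{2\pi inx}$ with $n\in\mathbb N$. Hölder continuity of $1/a$ gives $|\Lambda(\phi)|\le Cn^{-s}$. Multiplying the first formula in (6.6) by $\phi$ and integrating by parts, we obtain
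$$|\Lambda(z'\phi)|\le2\pi n\|y\|+Cn^{-s}|\Lambda(z')|.$$
Multiplication by $\phi$ shifts frequencies by $2\pi n$. Treating $|k|\ge4\pi n$ and $|k|<4\pi n$ separately, we have
$$|z'\phi|_{-1/2-s}\ge c|z|_{1/2-s}-C_n\|z\|,\qquad|z'\phi|_{-1}\le C_n\|z\|,$$
with $c$ independent of $n$. Hence (6.5) yields
$$(c-Cn^{-s})|z|_{1/2-s}\le C_n\big(\|y\|_{\mathcal Y}+\|z\|\big).$$
Fix $n$ large. Theorem 1 holds for every $s$ when $d=1$, and it gives $\|z\|\le C\|\bar Su\|\le C\|y\|_{\mathcal Y}$. This completes the proof. □

In this case the randomness acts like a penalty of order $1/2-s$ on $L^{-1}u$. Theorem 3(a) and Theorem 5 remain valid, with the same proofs, for the space $X_{3/2+s}$ and the operator $P_\alpha=\alpha I+L^{-3/2-s}$.

## 7 Conclusions

For the stationary fields of Assumption 2.1 satisfying (2.4), the reduced Hessian of the mean-state constrained problem is equivalent to that of a constant coefficient problem, uniformly in $\alpha$. This identifies the unregularized limit. It also makes the truncation error and a preconditioned projection algorithm uniform in $\alpha$. The equivalence extends to lognormal Matérn fields above the same thresholds, and the exponents $1/4$ and $1/2$ cannot be lowered.

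We have not decided the borderline cases $s=1/4$ for $d=2,3$ and $s=1/2$ for $d=1$. Our proof uses the exponential form of the coefficient, so it does not cover the affine expansions in the experiments of [17]. Estimates uniform in $\alpha$ for the subsequent finite element and polynomial chaos discretizations also remain to be found.
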